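\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}

\title{A transfer criterion for log-concave mixtures:\\
two quartic components can have exponentially many modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for every $d\geq3$, a mixture of two translates of one density $e^{-g}$ on $\RR^d$, with $g$ a strongly convex quartic polynomial, can have at least $2^{d-1}$ modes. For Gaussian components the maximum is $2$ for translates and $d+1$ in general. Our approach transfers to a mixture the local minima of a polynomial that is convex up to a correction in a single variable. Together with an upper bound from the ridgeline, it gives the growth of the maximum number of modes for two strongly convex exponents of degree at most $p$. This number is $2^{\Theta(d)}$ for each fixed even $p\geq4$, and $\Theta(p^d)$ for each fixed $d$. We also show that deciding whether such a mixture has more than one mode is NP-hard for quartic exponents with rational coefficients written in binary.
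\end{abstract}

\section{Introduction}

A mixture density can have more modes, that is, local maxima, than components. For Gaussian mixtures on $\RR^d$ with a fixed number of components, the excess grows slowly with $d$. Two Gaussians with a common covariance have at most two modes \cite{RL}. Two arbitrary Gaussians have at most $d+1$, and this bound of Ray and Ren is sharp \cite{RR}. For $k$ components, Nguyen \cite{Ng} improved the bound of \cite{AEH} on nondegenerate critical points to $O_k(d^k)$. Two-component mixtures of elliptical densities are treated in \cite{AHR}.

Finiteness of the critical set was proved by Wang \cite{Wa} for homoscedastic Gaussian mixtures, and in general by Am\'endola and Rodriguez \cite{AR} and by Okuno \cite{Ok}. The ridgeline criterion of \cite{AR} also applies to components $e^{-g_i}$ with polynomials $g_i$ of higher degree. That paper ends by proposing the study of the maximum number of modes in such families.

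We consider the family closest to the Gaussian one, in which every $g_i$ is \emph{strongly convex}: $D^2g_i\succeq cI$ on $\RR^d$ for some $c>0$. For even $p$, write $m_p(d,k)$ for the supremum of the number of modes of a mixture of $k$ such components with $\deg g_i\leq p$. Thus $m_2(d,2)=d+1$, and $p=4$ is the first non-Gaussian case. For every $p$, each component has one critical point, and the critical points of a two-component mixture lie on one analytic arc. One might therefore hope to improve finiteness to a bound polynomial in $d$, as for Gaussians. This is impossible, even for location mixtures.

\begin{theorem}[Two translates can have exponentially many modes]\label{thm:quartic}
For every $d\geq3$ there are a probability density $\varphi=e^{-g}$ on $\RR^d$, with $g$ a strongly convex polynomial of degree four, a vector $\mu\in\RR^d$ and a weight $w\in(0,1)$ such that
\[
w\,\varphi(x)+(1-w)\,\varphi(x-\mu)
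\]
has at least $2^{d-1}$ modes. This mixture satisfies the hypotheses of the ridgeline criterion \cite[Theorem 4.2]{AR}.
\end{theorem}

Exponential growth is the true behavior, and we also obtain the order of growth in the degree.

\begin{theorem}[Growth of the maximum number of modes]\label{thm:growth}
Let $p\geq4$ be even, and let $r$ be the largest odd integer not exceeding $p/2$. For every $d\geq1$,
\[
r^d\leq m_p(d,2)\leq(d+1)^2(p-1)^d+1.
\]
For $d\geq3$ we also have $m_p(d,2)\geq2(p/2)^{d-2}$. Both lower bounds hold already for mixtures of two translates. In particular, $m_p(d,2)=2^{\Theta(d)}$ for fixed $p$, and $m_p(d,2)=\Theta(p^d)$ for fixed $d$.
\end{theorem}

The method also gives a computational lower bound for the classical question of when a two-component mixture is unimodal.

\begin{theorem}[Testing unimodality is hard]\label{thm:hard}
Given quartic polynomials $g_1,g_2$ with rational coefficients written in binary, and with $d$ part of the input, it is NP-hard to decide whether $e^{-g_1}+e^{-g_2}$ has more than one mode. This holds under the promise that $g_1,g_2$ are strongly convex and $\int e^{-g_1}=\int e^{-g_2}$.
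\end{theorem}

We know of no earlier superpolynomial lower bound for $m_p(d,k)$ with $p$ and $k$ fixed. The closest results we know come from optimization. Solution paths of parametric convex programs can have exponentially many pieces \cite{GJM,MY}, and quadratic programming with one negative eigenvalue is NP-hard \cite{PV}. Those constructions use inequality constraints or nonsmooth penalties. Here the exponents must be polynomials of fixed degree that are convex on all of $\RR^d$.

We borrow two ideas. The first is to chain Chebyshev polynomials inside a sum of squares, as in Nesterov's Chebyshev--Rosenbrock function (see \cite{GO}). Such a sum is not convex. The second is an energy-conserving coupling of neighboring variables, as in dyadic models of fluid flow \cite{KP}. We use it to place the chain exactly on a sphere, whose equation then supplies the missing convexity.

\medskip
Section~\ref{sec:ridge} describes the ridgeline and proves the upper bound. Section~\ref{sec:background} collects two elementary tools. Section~\ref{sec:bridge} proves the transfer criterion, Theorem~\ref{thm:transfer}, which produces mixtures from polynomials. Theorems~\ref{thm:quartic} and~\ref{thm:growth} follow in Section~\ref{sec:modes}, and Theorem~\ref{thm:hard} in Section~\ref{sec:hard}. We finish with variants and an open problem.

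\section{The ridgeline arc and the number of critical points}\label{sec:ridge}

\subsection{Reduction to one variable}

We follow the ridgeline method of \cite{RL,RR}. After absorbing the weights into the exponents, a mixture in our family is $f=e^{-g_1}+e^{-g_2}$. Put $u=g_1-g_2$ and
\[
G(x,\beta)=(1-\beta)\nabla g_1(x)+\beta\nabla g_2(x),\qquad
A(x,\beta)=(1-\beta)D^2g_1(x)+\beta D^2g_2(x).
\]
For $\beta\in[0,1]$, strong convexity gives a unique real solution $x(\beta)$ of $G=0$. The matrix $A$ is positive definite there, so $x(\beta)$ is analytic and $Ax'=\nabla u$.

If $x$ is a critical point of $f$, then $G(x,\beta)=0$ for $\beta=e^{-g_2(x)}/f(x)$. Hence $x=x(\beta)$, and $\beta\in(0,1)$ is a zero of
\begin{equation}\label{eq:F}
F(\beta)=\log\frac{\beta}{1-\beta}-u(x(\beta)).
\end{equation}
Thus $f$ has at most as many critical points as $F$ has zeros.

\subsection{The upper bound}

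We use the two-homogeneous B\'ezout theorem \cite{MS}. Suppose that $d+1$ polynomials on $\CC^d\times\CC$ have degrees at most $a_i$ in the first group of variables and at most $b_i$ in the second. Then the number of their isolated common zeros is at most the coefficient of $s^dt$ in $\prod_i(a_is+b_it)$.

\begin{proposition}\label{prop:upper}
If $g_1,g_2$ are strongly convex of degree at most $p$, then $f$ has at most $(d+1)^2(p-1)^d+1$ critical points.
\end{proposition}

\begin{proof}
Along the ridgeline,
\[
\beta(1-\beta)F'(\beta)=\frac{J}{\det A},\qquad
J:=\det A-\beta(1-\beta)\,\nabla u^{\top}\adj(A)\nabla u.
\]
This function is analytic near $[0,1]$ and equals $1$ at $\beta=0$, so its zeros are isolated. Near a point $(x(\beta),\beta)$, the complex solution set of $G=0$ is a holomorphic graph over $\beta$, because $A$ is invertible. Each zero of $F'$ therefore gives an isolated complex solution of $G=J=0$.

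The entries of $G$ have bidegree at most $(p-1,1)$. The degree of $J$ is at most $d+1$ in $\beta$, and at most $d(p-2)+p\leq(d+1)(p-1)$ in $x$. The B\'ezout number is the coefficient of $s^dt$ in $(d+1)((p-1)s+t)^{d+1}$, which is $(d+1)^2(p-1)^d$. Rolle's theorem completes the proof.
\end{proof}

\begin{example}[Separable components]\label{ex:separable}
Consider the separable even-power components of \cite{AR} with one common power $p$. Up to constants, $g_1=\sum_ja_j(x_j-\mu_j)^p$ and $g_2=\sum_jb_j(x_j-\nu_j)^p$, with $a_j,b_j>0$. The real solution of $G=0$ is again unique, namely
\[
x_j=\frac{\mu_j+c_j\tau\nu_j}{1+c_j\tau},\qquad
\tau=\Bigl(\frac{\beta}{1-\beta}\Bigr)^{1/(p-1)},\qquad
c_j=\Bigl(\frac{b_j}{a_j}\Bigr)^{1/(p-1)}.
\]
Then $\tau\prod_j(1+c_j\tau)^{p+1}\,dF/d\tau$ is a nonzero polynomial of degree at most $d(p+1)$. There are thus at most $d(p+1)+1$ critical points. Our examples will instead couple the coordinates.
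\end{example}

\section{Stability and Chebyshev background}\label{sec:background}

\subsection{Wells}

\begin{definition}
A continuous function $P:\RR^d\to\RR$ \emph{has $N$ wells} if there are pairwise disjoint nonempty compact sets $K_1,\dots,K_N$ with $\min_{K_i}P<\min_{\partial K_i}P$ for all $i$.
\end{definition}

A function with $N$ wells has at least $N$ local minimizers. A nonnegative function with $N$ isolated zeros has $N$ wells. Wells are preserved by invertible linear substitutions and by multiplying $P$ by a positive constant. If $P_\eps\to P$ locally uniformly and $P$ has $N$ wells, then so does $P_\eps$ for small $\eps$.

Call a zero of a map $\RR^d\to\RR^d$ \emph{regular} if the Jacobian is invertible there. By the implicit function theorem, finitely many regular zeros of a polynomial map persist, and stay regular, under small changes of its coefficients.

\subsection{Iterated Chebyshev polynomials}

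Let $T_q$ be the polynomial of degree $q$ with $T_q(\sin^2\theta)=\sin^2(q\theta)$. Since $T_q(0)=0$, we can write $T_q(u)=uU_q(u)$ with $\deg U_q=q-1$.

\begin{lemma}\label{lem:cheb}
The equation $T_q^{\circ n}(u)=1/2$ has $q^n$ simple roots in $(0,1)$, where $T_q^{\circ n}$ is the $n$-th iterate.
\end{lemma}

\begin{proof}
The numbers $\sin^2\bigl((2l-1)\pi/(4q^n)\bigr)$, for $1\leq l\leq q^n$, are distinct roots, and the degree is $q^n$.
\end{proof}

\section{The bridge from polynomials to mixtures}\label{sec:bridge}

We write points of $\RR^d$ as $(\xi,Y)\in\RR\times\RR^{d-1}$ and directions as $(\alpha,V)$. The second derivative of $C$ in that direction is $D^2C[\alpha,V]$.

\begin{definition}
Let $p\geq4$ be even. A polynomial $C(\xi,Y)$ of degree at most $p$ is \emph{$p$-admissible} if there are $c,M>0$ such that, at all points and in all directions,
\begin{equation}\label{eq:adm}
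D^2C[\alpha,V]\geq c|V|^2-M(1+\xi^{p-2})\alpha^2.
\end{equation}
\end{definition}

Such a polynomial becomes strongly convex after adding a multiple of $\xi^2+\xi^p$. The next theorem shows that a second mixture component can cancel this correction.

\begin{theorem}[Transfer criterion]\label{thm:transfer}
Suppose that a $p$-admissible polynomial on $\RR^d$ has $N$ wells. Then there is a density $e^{-g}$, with $g$ a strongly convex polynomial of degree $p$, such that some mixture of two of its translates has at least $N$ modes. The mixture can be chosen to satisfy the hypotheses of \cite[Theorem 4.2]{AR}.
\end{theorem}

\begin{proof}
Let $C$ be the polynomial, with constants $c,M$.

\emph{Step 1: a convex polynomial minus an exponential.}
Let $S(t)=\sum_{j=0}^pt^j/j!$. The polynomial $S''$ is positive: at its minimizer $t_0$ we have $S'''(t_0)=0$, so $t_0\neq0$ and $S''(t_0)=t_0^{p-2}/(p-2)!$. Hence $S''(t)\geq c_1(1+t^{p-2})$ for some $c_1>0$. With $\kappa=c_1/(2M)$ and $0<\lambda\leq1$, define
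\[
P_0(t,Y)=S(t)+\kappa\lambda^pC(t/\lambda,Y).
\]
By \eqref{eq:adm},
\begin{align*}
D^2P_0[\alpha,V]&\geq c_1(1+t^{p-2})\alpha^2-\kappa M(\lambda^{p-2}+t^{p-2})\alpha^2+c\kappa\lambda^p|V|^2\\
&\geq\tfrac12c_1\alpha^2+c\kappa\lambda^p|V|^2.
\end{align*}
So $P_0$ is strongly convex. Moreover, locally uniformly in $(\xi,Y)$,
\[
\frac{P_0(\lambda\xi,Y)-e^{\lambda\xi}}{\kappa\lambda^p}=C(\xi,Y)+O(\lambda).
\]
Fix $\lambda$ so small that $P_0(x)-e^{x_1}$ has $N$ wells, where $x=(t,Y)$.

\emph{Step 2: the leading form.}
Put $P=P_0+\tau(x_1^p+\dots+x_d^p)$ with $\tau>0$, and let $L$ be its homogeneous part of degree $p$. Then $P$ is strongly convex. Since $P_0$ is bounded below, its part of degree $p$ is nonnegative, so $L$ is positive definite.

The forms of degree $p$ with a nonzero complex critical point make up a Zariski-closed cone, which does not contain $\sum x_i^p$. Hence $L$ lies outside this cone for all but finitely many $\tau$. Fix such a $\tau$, small enough that $P(x)-e^{x_1}$ has $N$ wells.

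\emph{Step 3: a distant translate.}
Let $a$ minimize the coercive function $L(x)+x_1$, so that $\nabla L(a)\cdot x=-x_1$ for all $x$. For large $R$, put $\eps=R^{1-p}$. Locally uniformly in $x$,
\[
\Delta(x):=\eps\bigl(P(x+Ra)-P(Ra)\bigr)=-x_1+O(1/R).
\]
The function
\[
f(x)=e^{-\eps P(x)}+\eps e^{\eps P(Ra)}\,e^{-\eps P(x+Ra)}
\]
is a positive multiple of a mixture of two translates of the density proportional to $e^{-\eps P}$. As $R\to\infty$,
\[
-\frac1\eps\log f(x)=P(x)-\frac1\eps\log\bigl(1+\eps e^{-\Delta(x)}\bigr)\longrightarrow P(x)-e^{x_1}
\]
locally uniformly. So $f$ has at least $N$ modes for large $R$.

\emph{Step 4: the ridgeline criterion.}
Its first hypothesis is compactness of the critical set, which follows from Proposition~\ref{prop:upper}. For the second, it suffices that
\[
\beta_1\nabla P(x)+\beta_2\nabla P(x+Ra)=0
\]
have finitely many complex solutions for each $[\beta_1:\beta_2]$ in a Zariski-open set containing all points with $\beta_1,\beta_2>0$. Take the set $\beta_1+\beta_2\neq0$. There the leading forms $(\beta_1+\beta_2)\nabla L$ vanish simultaneously only at the origin. The solution set has no points at infinity and is therefore finite.
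\end{proof}

For $p=4$ we also need a symmetric version with an exact formula. Set
\[
\Lambda(t)=t+\frac{t^2}2+\frac{t^3}3+\frac{t^4}4,\qquad
\psi(t)=\frac{t^2}2+\frac{t^4}4-\log\cosh\Bigl(t+\frac{t^3}3\Bigr).
\]

\begin{lemma}[Symmetric transfer]\label{lem:mirror}
Let $C$ be $4$-admissible with constants $c,M$. Let $\kappa=1/(4M)$ and $0<\lambda\leq1$. Then $g_\pm=\Lambda(\pm\lambda\xi)+\kappa\lambda^4C(\xi,Y)$ are strongly convex, and
\begin{equation}\label{eq:mirror}
e^{-g_+}+e^{-g_-}=2\exp\bigl(-\psi(\lambda\xi)-\kappa\lambda^4C(\xi,Y)\bigr).
\end{equation}
The derivative $\psi'(t)$ has the sign of $t$, and $0\leq\psi(t)\leq c_2t^6$ on $[-2,2]$ for an absolute constant $c_2$.
\end{lemma}

\begin{proof}
We have $\Lambda''(t)=1+2t+3t^2\geq(1+t^2)/2$. Hence $D^2g_\pm[\alpha,V]\geq\lambda^2\alpha^2/4+c\kappa\lambda^4|V|^2$. Splitting $\Lambda$ into even and odd parts gives \eqref{eq:mirror}. Finally,
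\[
\psi'(t)=(1+t^2)\bigl(t-\tanh(t+t^3/3)\bigr).
\]
Both claims on $\psi$ follow from $|\tanh|<1$ and the series $\operatorname{artanh}t=t+t^3/3+t^5/5+\cdots$ for $|t|<1$.
\end{proof}

\section{Application to the number of modes}\label{sec:modes}

\subsection{A polynomial that parametrizes a circle}

Define
\begin{equation}\label{eq:H}
H(t,y,z)=(y-tz)^2+(z-1+ty)^2=(1+t^2)(y^2+z^2)-2z-2ty+1.
\end{equation}
It vanishes exactly when $(y,z)=(t,1)/(1+t^2)$, which is a point of the circle $y^2+z^2=z$. Write $X=(y,z)$. In the direction $(\alpha,v)$ with $v=(v_y,v_z)$,
\[
D^2H[\alpha,v]=2(1+t^2)|v|^2+8t\alpha\,X\cdot v+2|X|^2\alpha^2-4\alpha v_y.
\]
For $0<\delta\leq1$ we have $|8t\alpha\,X\cdot v|\leq\delta|X|^2|v|^2+16t^2\alpha^2/\delta$ and $|4\alpha v_y|\leq|v|^2/2+8\alpha^2$. Therefore
\begin{equation}\label{eq:Hbound}
D^2H[\alpha,v]\geq\bigl(\tfrac32+2t^2-\delta|X|^2\bigr)|v|^2+2|X|^2\alpha^2-\frac{16}\delta(1+t^2)\alpha^2.
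\end{equation}

\subsection{A Chebyshev chain on a sphere}

\begin{proposition}\label{prop:sphere}
Let $p=2q\geq4$ and $d\geq3$. There is a nonnegative $p$-admissible polynomial on $\RR^d$ with at least $2q^{d-2}$ isolated zeros.
\end{proposition}

\begin{proof}
Let $n=d-2$ and $Y=(y,z_1,\dots,z_n)$, and set $z_{n+1}=0$. For small $\eps>0$, define scales by $a_1=1$, $a_2=\eps$ and $a_{i+1}=a_i^{q+1}$ for $i\geq2$. Then $a_{i+1}/a_i^q\to0$ as $\eps\to0$. Hence the coefficients of
\[
s_i(z)=\frac{a_{i+1}}{a_i}\,U_q(z/a_i),\qquad 1\leq i\leq n,
\]
tend to zero. Consider the following $d$ polynomials of degree at most $q$:
\begin{align*}
h_0&=y-\xi z_1,\\
h_1&=z_1-1+\xi y+z_2s_1(z_1),\\
h_i&=z_i-z_{i-1}s_{i-1}(z_{i-1})+z_{i+1}s_i(z_i),\qquad 2\leq i\leq n,\\
h_{n+1}&=a_{n+1}\bigl(T_q(z_n/a_n)-\tfrac12\bigr).
\end{align*}
The coefficients of $h_{n+1}$ also tend to zero. In the next sum, the terms $\xi yz_1$ and $z_iz_{i+1}s_i(z_i)$ cancel in pairs:
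\begin{equation}\label{eq:energy}
yh_0+\sum_{i=1}^nz_ih_i=|Y|^2-z_1=:E(Y).
\end{equation}

Let $K=E^2|Y|^{p-4}$ and $\Omega=1+|Y|^{p-2}$. The leading form of $K$ is $|Y|^p$, whose Hessian is at least $p|Y|^{p-2}I$. The other terms contribute $O(1+|Y|^{p-3})$. As $p>2$, there is $\delta\in(0,1]$, independent of $\eps$, with
\begin{equation}\label{eq:K}
D^2K\succeq(2\Omega-1/\delta)I.
\end{equation}
We claim that, for small $\eps$, the required polynomial is
\[
C=\sum_{i=0}^{n+1}h_i^2+\delta K.
\]

\emph{Zeros.} By \eqref{eq:energy}, the real zeros of $C$ are exactly the common real zeros of the $h_i$. Substitute $z_i=a_iu_i$, and divide $h_i$ by $a_i$ for $i\geq1$. The term $z_{i+1}s_i(z_i)$ becomes $(a_{i+1}/a_i)^2u_{i+1}U_q(u_i)$. So the system converges coefficientwise to
\[
y=\xi u_1,\qquad u_1+\xi y=1,\qquad u_i=T_q(u_{i-1})\quad(2\leq i\leq n),\qquad T_q(u_n)=\tfrac12.
\]
The first $d-1$ equations have invertible Jacobian in $(y,u)$. Eliminating these variables leaves
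\[
T_q^{\circ n}\Bigl(\frac1{1+\xi^2}\Bigr)=\frac12,
\]
which has $2q^n$ simple real roots by Lemma~\ref{lem:cheb}. The limit system thus has $2q^n$ regular zeros, and they persist for small $\eps$.

\emph{Admissibility.} In the original variables, $C$ converges coefficientwise to
\[
C_0=H(\xi,y,z_1)+z_2^2+\dots+z_n^2+\delta K.
\]
Let $X=(y,z_1)$, and let $v$ be the corresponding part of $V$. From \eqref{eq:Hbound}, \eqref{eq:K} and $|X|^2\leq\Omega$, we obtain
\begin{equation}\label{eq:C0}
D^2C_0[\alpha,V]\geq\delta\Omega|V|^2+2\xi^2|v|^2+2|X|^2\alpha^2-\frac{16}\delta(1+\xi^2)\alpha^2.
\end{equation}
The difference has the form
\[
C-C_0=P_1(Y)+\xi z_2P_2(X),\qquad P_2=2ys_1(z_1),
\]
where $\deg P_1\leq p$, $\deg P_2\leq q$, and all coefficients tend to zero. Below, $o(1)$ denotes a number that tends to zero with $\eps$ and is independent of the point and the direction. First, $|D^2P_1[V]|\leq o(1)\Omega|V|^2$. Next, if $\zeta$ is the $z_2$-coordinate of $V$, then
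\[
D^2(\xi z_2P_2)[\alpha,V]=2\alpha\bigl(\zeta P_2+z_2\nabla P_2\cdot v\bigr)+\xi\bigl(2\zeta\,\nabla P_2\cdot v+z_2D^2P_2[v]\bigr).
\]
Since $q\geq2$ and $\Omega^{1/2}$ is comparable to $(1+|Y|)^{q-1}$,
\begin{align*}
|P_2|+|z_2|\,|\nabla P_2|&\leq o(1)(1+|X|)\,\Omega^{1/2},\\
|\nabla P_2|+|z_2|\,\|D^2P_2\|&\leq o(1)\,\Omega^{1/2}.
\end{align*}
The second derivative of $\xi z_2P_2$ is therefore at most $o(1)\Omega^{1/2}|V|\bigl((1+|X|)|\alpha|+|\xi||v|\bigr)$ in absolute value. Altogether,
\[
|D^2(C-C_0)[\alpha,V]|\leq o(1)\bigl(\Omega|V|^2+\xi^2|v|^2+(1+|X|^2)\alpha^2\bigr).
\]
Combining this with \eqref{eq:C0} gives, for small $\eps$,
\[
D^2C[\alpha,V]\geq\frac\delta2|V|^2-\frac{17}\delta(1+\xi^2)\alpha^2.
\]
As $1+\xi^2\leq2(1+\xi^{p-2})$, this is \eqref{eq:adm}.
\end{proof}

\subsection{A chain that uses every coordinate}

The preceding construction spends two coordinates on the circle. For odd degrees this cost can be avoided.

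\begin{proposition}\label{prop:odd}
Let $r\geq3$ be odd and $d\geq1$. There is a nonnegative $2r$-admissible polynomial on $\RR^d$ with at least $r^d$ isolated zeros.
\end{proposition}

\begin{proof}
Write $z_0=\xi$, $Y=(z_1,\dots,z_{d-1})$ and $W=1+\xi^2+|Y|^2$. Put $a_i=\eps^{(r+1)^i}$ for $0\leq i\leq d$. Let $C=\sum_{i=1}^dh_i^2$, where
\begin{align*}
h_i&=z_iW^{(r-1)/2}-a_iT_r(z_{i-1}/a_{i-1}),\qquad 1\leq i<d,\\
h_d&=a_d\bigl(T_r(z_{d-1}/a_{d-1})-\tfrac12\bigr).
\end{align*}
In the variables $u_i=z_i/a_i$, the equations $h_i/a_i=0$ converge to $u_i=T_r(u_{i-1})$ and $T_r(u_{d-1})=1/2$. This system has $r^d$ regular zeros by Lemma~\ref{lem:cheb}. So $C$ has at least $r^d$ isolated zeros for small $\eps$.

In the original variables, $C$ converges coefficientwise to $C_0=|Y|^2W^{r-1}$. Introduce a homogenizing parameter $\tau$. Let $\mathcal H$ be the second derivative of
\[
|Y|^2(\tau^2+\xi^2+|Y|^2)^{r-1}=\sum_{l=0}^{r-1}\binom{r-1}l(\tau^2+\xi^2)^{r-1-l}|Y|^{2l+2}
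\]
in the direction $(\alpha,V)$, with $\tau$ fixed. Let $\mathcal B=(\tau^{2r-2}+\xi^{2r-2})\alpha^2$. On the compact set $|(\tau,\xi,Y)|=|(\alpha,V)|=1$, we have $\mathcal H>0$ wherever $\mathcal B=0$. There are two cases.
\begin{itemize}
\item Suppose $\alpha=0$. Every summand is convex in $Y$. The first has positive definite Hessian in $Y$ if $(\tau,\xi)\neq0$, and the last does if $Y\neq0$.
\item Suppose $\tau=\xi=0$. Then $|Y|=1$, and the Hessian is block diagonal with the positive definite blocks $2(r-1)$ and $D^2|Y|^{2r}$.
\end{itemize}
By compactness, $\mathcal H+M\mathcal B\geq c$ on this set for some $c,M>0$. Using homogeneity and setting $\tau=1$ gives
\[
D^2C_0[\alpha,V]\geq cW^{r-1}(\alpha^2+|V|^2)-M(1+\xi^{2r-2})\alpha^2.
\]
The polynomial $C-C_0$ has degree at most $2r$ and coefficients tending to zero. Its Hessian thus has norm at most $cW^{r-1}/2$ everywhere once $\eps$ is small. Hence $C$ is $2r$-admissible.
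\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:quartic} and~\ref{thm:growth}]
Theorem~\ref{thm:transfer} and Proposition~\ref{prop:sphere} give a mixture of two translates with at least $2(p/2)^{d-2}$ modes. For $p=4$ this is Theorem~\ref{thm:quartic}. The bound $r^d$ is trivial for $r=1$. For $r\geq3$ it follows from Theorem~\ref{thm:transfer} and Proposition~\ref{prop:odd}, since $2r\leq p$. The upper bound is Proposition~\ref{prop:upper}. The order $p^d$ follows because $r\geq p/2-1$.
\end{proof}

\section{Application to testing unimodality}\label{sec:hard}

We reduce from the NP-complete problem \textsc{Partition} \cite{Ka}. Given positive integers $b_1,\dots,b_n$, it asks whether $\sum_i\sigma_ib_i=0$ for some $\sigma\in\{\pm1\}^n$.

\subsection{Encoding the instance in one real variable}

Let $\omega(t)=1/(1+t^2)$, $b=\sum_ib_i$, $L=280b$ and $B=12bL$. Let $N$ be the least integer with $2^{N-n-3}\geq20B^{n+4}$. It is polynomial in the input size. Put $t_0=\xi$, and define affine functions of $z_0,\dots,z_N$ by
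\begin{equation}\label{eq:network}
\begin{gathered}
t_{j+1}=L(2z_j-1)\quad(0\leq j\leq n),\qquad t_{n+2}=4\sum_{i=1}^nb_it_i,\\
t_{n+3}=10(2-z_{n+1}-z_{n+2}),\qquad t_{n+4}=2z_{n+3},\\
t_{j+1}=2(1-z_j)\quad(n+4\leq j\leq N).
\end{gathered}
\end{equation}
For $j\geq1$, the function $t_j$ involves only $z_0,\dots,z_{j-1}$, and the absolute values of its coefficients sum to at most $B$. The \emph{run} at $\xi$ is obtained by successively setting $z_j=\omega(t_j)$. Its output $t_{N+1}$ depends on $\xi$ only through $z_0$, and we denote it by $\Gamma(z_0)$.

\begin{lemma}\label{lem:run}
We have $\Gamma(1)\leq1/8$. If the instance has a solution, then $\Gamma(\omega(\xi_*))\geq1$ for some $\xi_*\in[0,2]$. If it has none, then $|\Gamma'|\leq1/20$ on $(0,1]$.
\end{lemma}

\begin{proof}
In a run, $t_j^2=(L-t_{j+1})/(L+t_{j+1})$ for $j\leq n$. If $|t_{j+1}|\leq3$, this gives $\bigl||t_j|-1\bigr|\leq7/L$, and in particular $|t_j|\leq3$. Hence $|t_{n+1}|\leq3$ forces every $t_j$ with $j\leq n$ to lie within $7/L$ of a sign $\sigma_j$. In that case
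\[
\Bigl|t_{n+2}-4\sum_{i=1}^n\sigma_ib_i\Bigr|\leq\frac1{10}.
\]
The output is obtained from $t_{n+4}$ by $N-n-3$ applications of $\chi(t)=2t^2/(1+t^2)$. This map preserves $[1,\infty)$ and $[0,1/8]$, and $|\chi'|\leq1/2$ on the latter interval.

Suppose that $\sigma$ is a solution. Start from $t_{n+1}=0$ and solve backwards, choosing the signs $\sigma_j$ and $t_0>0$. This gives a run at some $\xi_*\in[0,2]$ with $z_{n+1}=1$ and $z_{n+2}\geq0.99$. Then $0\leq t_{n+3}\leq1/10$ and $t_{n+4}\geq1$, so the output is at least $1$.

Now consider a run with $|t_{n+1}|>3$ or $|t_{n+2}|>3$. This includes the run at $\xi=0$, and it includes all runs if there is no solution. Then $t_{n+3}\geq9$ and $t_{n+4}\in[0,1/8]$, so the output is at most $1/8$. Since $|\omega'|\leq1$, induction gives $|dt_j/dz_0|\leq B^j$ for $j\geq1$. Therefore $|\Gamma'(z_0)|\leq2^{-(N-n-3)}B^{n+4}\leq1/20$.
\end{proof}

\subsection{The admissible quartic}

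Now treat $Y=(y_0,z_0,\dots,y_N,z_N)$ as independent variables, with $t_j$ given by \eqref{eq:network}. Put
\[
E_j=\sum_{i=0}^j(y_i^2+z_i^2-z_i),\qquad\delta=\frac1{4(N+1)},\qquad\eps=\frac{\delta^2}{68B^4}.
\]
For a parameter $\eta>0$, define
\[
\Pi=\sum_{j=0}^N\eps^j\bigl(H(t_j,y_j,z_j)+\delta E_j^2\bigr),\qquad
C=\Pi+\eta\,(\xi^2-10t_{N+1}).
\]

\begin{lemma}\label{lem:netconvex}
Both $\Pi$ and $C$ are $4$-admissible with $c=\delta\eps^N/2$ and $M=16/\delta$.
\end{lemma}

\begin{proof}
Let $Y_j$ and $V_j$ consist of the coordinates of $Y$ and $V$ with index at most $j$, with $V_{-1}=0$. Let $\Theta_j=(1+|Y_j|^2)|V_j|^2$, and let $\alpha_j$ be the derivative of $t_j$ in the direction $(\alpha,V)$. Since $z\leq(z^2+1)/2$,
\[
\delta D^2(E_j^2)[V]\geq4\delta E_j|V_j|^2\geq\bigl(2\delta|Y_j|^2-\tfrac12\bigr)|V_j|^2.
\]
Add \eqref{eq:Hbound}, in which $|v|^2=|V_j|^2-|V_{j-1}|^2$. The second derivative of $H(t_j,y_j,z_j)+\delta E_j^2$ is then at least
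\[
\delta\Theta_j-\frac32|V_{j-1}|^2-\frac{16}\delta(1+t_j^2)\alpha_j^2.
\]
For $j\geq1$ we have $|\alpha_j|\leq B|V_{j-1}|$ and $1+t_j^2\leq2B^2(1+|Y_{j-1}|^2)$. So this expression is at least $\delta\Theta_j-(34B^4/\delta)\Theta_{j-1}$. Summing with the weights $\eps^j$ gives
\[
D^2\Pi[\alpha,V]\geq\frac\delta2\sum_{j=0}^N\eps^j\Theta_j-\frac{16}\delta(1+\xi^2)\alpha^2.
\]
Finally, $\Theta_N\geq|V|^2$, and $C-\Pi$ is convex.
\end{proof}

For each $\xi$, the function $C(\xi,\cdot)$ therefore has a unique critical point $Y(\xi)$, its minimizer. Set $\Phi(\xi)=C(\xi,Y(\xi))$.

\begin{lemma}\label{lem:phi}
One can compute in polynomial time a rational $\eta>0$ with the following properties. If the instance has a solution, then $\Phi(\xi_*)\leq-6\eta$ and $\Phi(0)\geq-3\eta$. If it has none, then $\Phi'(\xi)$ has the sign of $\xi$.
\end{lemma}

\begin{proof}
Let $t_j^*,z_j^*$ be the run at $\xi$, and put $y_j^*=t_j^*z_j^*$. The resulting point $Y^*$ has entries in $[-1,1]$ and is a zero of $\Pi(\xi,\cdot)\geq0$. Since $|\nabla_Y(C-\Pi)|=20\eta$, strong convexity gives $|Y(\xi)-Y^*|\leq20\eta/c$.

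In this proof, the constants in $O(\cdot)$ are independent of $\xi$ and $\eta$. They are bounded by $2^{\pi(s)}$, where $s$ is the input size and $\pi$ is a fixed polynomial. Indeed, they arise from $1/c$, from powers $\eps^{-j}$ with $j\leq N$, from derivatives of the displayed polynomials in $Y$ on $[-2,2]^{2N+2}$, and from a linear recursion of length $N$. Every smallness condition on $\eta$ is thus met by $\eta=2^{-\pi'(s)}$ for a suitable fixed polynomial $\pi'$.

If there is a solution, Lemma~\ref{lem:run} gives $\Phi(\xi_*)\leq C(\xi_*,Y^*)\leq\eta(4-10)$. It also gives $\Phi(0)\geq-10\eta\,(1/8+O(\eta))\geq-3\eta$.

To find $\Phi'$, evaluate the following quantities at $(\xi,Y(\xi))$:
\[
G_j=\eps^j\,\partial_tH(t_j,y_j,z_j),\qquad
\mu_j=\delta\sum_{l=j}^N\eps^{l-j}E_l,
\]
\begin{equation}\label{eq:force}
F_N=20\eta,\qquad F_j=\sum_{l=j+1}^N\frac{\partial t_l}{\partial z_j}\,G_l\quad(j<N).
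\end{equation}
The $E_l$, and the $G_l$ with $l\geq1$, are polynomials in $Y$ alone that vanish at $Y^*$. Hence all $\mu_j$ and $F_j$ are $O(\eta)$. By \eqref{eq:H}, the equations $\partial C/\partial y_j=\partial C/\partial z_j=0$ read
\[
D_jy_j=t_j,\qquad D_jz_j=1+\rho_j,
\]
where $D_j=1+t_j^2+2\mu_j$ and $\rho_j=\mu_j-\eps^{-j}F_j/2=O(\eta)$. Substituting into $\partial_tH=2t(y^2+z^2)-2y$ yields the exact identity
\begin{equation}\label{eq:exact}
G_j=-\frac{2t_j}{D_j^2}\bigl(F_j-\eps^j\rho_j^2\bigr).
\end{equation}
For $j\geq1$ this gives $G_j=\omega'(t_j^*)F_j+O(\eta^2)$. Up to errors $O(\eta^2)$, the recursion \eqref{eq:force} is therefore the chain rule for differentiating $20\eta z_N$ backwards through the run. Consequently
\[
F_0=-10\eta\,\Gamma'(z_0^*)+O(\eta^2).
\]
Now use \eqref{eq:exact} with $j=0$ and $t_0=\xi$:
\[
\Phi'(\xi)=G_0+2\eta\xi=2\xi\Bigl(\eta-\frac{F_0-\rho_0^2}{D_0^2}\Bigr).
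\]
If there is no solution, then $|F_0-\rho_0^2|\leq\eta/2+O(\eta^2)$ by Lemma~\ref{lem:run}. Since $D_0\geq1-O(\eta)$, the last factor is positive for all $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $\eta$ by Lemma~\ref{lem:phi}. Apply Lemma~\ref{lem:mirror} to $C$, with a rational $\lambda\in(0,1]$ of polynomial bit length such that $64c_2\lambda^2\leq\kappa\eta$. The strongly convex quartics $g_\pm$ can be computed in polynomial time. Changing the signs of $\xi$ and $y_0$ preserves $C$ and exchanges $g_+$ and $g_-$. So the two components have equal integrals, and $f=e^{-g_+}+e^{-g_-}$ is invariant under this sign change.

By \eqref{eq:mirror}, the critical points of $f$ are the points $(\xi,Y(\xi))$ where $\xi$ is a critical point of
\[
\Psi(\xi)=\psi(\lambda\xi)+\kappa\lambda^4\Phi(\xi).
\]
If the instance has no solution, then $\Psi'$ has the sign of $\xi$. So $f$ has exactly one critical point, and one mode. If it has a solution, then
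\[
\Psi(\xi_*)\leq64c_2\lambda^6-6\kappa\lambda^4\eta\leq-5\kappa\lambda^4\eta<\Psi(0).
\]
A global maximizer of $f$ exists and must then have $\xi\neq0$. The sign change produces a second one.
\end{proof}

\section{Discussion and conclusion}

\subsection{Equal weights and more components}

The weights produced by Theorem~\ref{thm:transfer} are very unequal. This can be avoided if the components need not be translates. The quartic of Proposition~\ref{prop:sphere} is invariant under $(\xi,y)\mapsto(-\xi,-y)$, and $\psi(\lambda\xi)/\lambda^4\to0$ locally uniformly. For $d\geq3$ and small $\lambda$, Lemma~\ref{lem:mirror} therefore gives an equally weighted mixture of two strongly log-concave quartic components with at least $2^{d-1}$ modes.

Wells persist when further components are added with small weights. Our lower bounds thus hold for $m_p(d,k)$ for every $k\geq2$. In particular, for no fixed $k\geq2$ does the Gaussian bound $O_k(d^k)$ extend to quartic exponents.

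\subsection{Scope of the examples}

The modes constructed here are separated by very shallow valleys, and we make no claim about modes of a prescribed depth. Likewise, Theorem~\ref{thm:hard} uses exponentially small coefficients, so it does not establish strong NP-hardness.

\subsection{The exponential rate as an open problem}

For fixed even $p\geq4$, Theorem~\ref{thm:growth} gives
\[
\frac p2\leq\liminf_{d\to\infty}m_p(d,2)^{1/d}\leq\limsup_{d\to\infty}m_p(d,2)^{1/d}\leq p-1.
\]
The lower value is the limit of our method, in which the modes come from regular common zeros of $d$ polynomials of degree at most $p/2$. The upper value reflects the $(p-1)^d$ complex points in a general fiber of the ridgeline correspondence.

\begin{problem}
Decide whether $m_p(d,2)^{1/d}$ converges as $d\to\infty$, and find the limit. In particular, is the rate for quartic exponents larger than $2$?
\end{problem}

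\end{document}
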